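# FINITE LENGTH OF AN INERTIAL-TYPE ALGORITHM FOR MINIMIZATION AND LIPSCHITZ PSEUDOCONTRACTIVE FIXED POINT PROBLEMS OF FREDHOLM TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for inertial algorithms often assume that $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. For non-vanishing inertia, this means that the orbit has finite length. We prove finite length for an algorithm, with inertial factors tending to $1$, that approximates a common solution of a convex minimization problem and a fixed point problem for a Lipschitz pseudocontractive mapping. We assume that a solution exists and that a Fredholm-type condition holds. This condition is automatic in finite dimension, and it holds for compact $C^1$ mappings in any Hilbert space. We also prove that the fast Krasnoselskii–Mann iteration has finite length and summable residuals for every nonexpansive mapping of $\mathbb R^d$ with a fixed point, with a constant independent of the mapping. By contrast, Halpern's iteration, and Mann's iteration with any inertia bounded away from $1$, can have infinite length in the plane. An application to finite-dimensional constrained linear inverse problems is given.

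*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65K15

*Keywords and phrases:* Minimization problem; pseudocontractive mapping; inertial iterative scheme; finite length; self-contracted sequence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. Recall that $T$ is called

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(ii) *pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2$ for all $x,y$, that is, if $I-T$ is monotone;

(iii) *quasi-nonexpansive* or *quasi-pseudocontractive* if $F(T)\neq\emptyset$ and the corresponding inequality holds whenever $y\in F(T)$.

The *length* of a sequence $\{x_n\}$ is $\sum_n\|x_{n+1}-x_n\|$. Finite length implies strong convergence.

Let $f:H\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Its minimizers are the fixed points of the proximal operator
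$$\operatorname{Prox}_{\lambda f}(x)=\operatorname{argmin}_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad\lambda>0 .$$
We seek a point of $\Theta:=F(T)\cap\operatorname{argmin}f$.

Inertial terms are added to fixed point iterations in the hope of making them faster. The basic example is the inertial Mann scheme of Maingé [16],
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n+\alpha_n(Ty_n-y_n).\tag{1}$$
Ezeora, Abass and Izuchukwu combined inertia with a fixed anchor $u$. This gave strong convergence without the auxiliary sets of the hybrid projection methods.

**THEOREM 1.1** ([11]). *Let $T$ be $L$-Lipschitzian, $L\ge1$, and quasi-pseudocontractive, with $I-T$ demiclosed at $0$ and $\Theta\ne\emptyset$. Put $K_n=(1-\xi_n)I+\xi_nT((1-\eta_n)I+\eta_nT)$, where $0<a<\xi_n<\eta_n<b<1/(1+\sqrt{1+L^2})$, and let*
$$x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nI+(1-\alpha_n)K_n\big)\operatorname{Prox}_{\lambda_nf}\big(x_n+\theta_n(x_n-x_{n-1})\big).\tag{2}$$
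*Suppose that $\alpha_n,\beta_n\in(0,1)$, $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\inf\lambda_n>0$ and $0\le\theta_n\le\theta<1$. If*
$$\sum_{n}\theta_n\|x_n-x_{n-1}\|<\infty,\tag{3}$$
*then $x_n\to P_\Theta u$.*

Hypothesis (3) concerns the unknown sequence. One can enforce it by making $\theta_n$ small, and the experiments in [11] use a summable $\{\theta_n\}$. If $\inf\theta_n>0$, however, (3) says that the orbit has finite length. This leads to our question: *is there an explicit algorithm with non-vanishing inertia for which (3) can be proved?*

Finite length is known to follow from linear convergence, and from Łojasiewicz-type inequalities (see [15] for momentum methods). Without such regularity, the general results known to us need an objective function. Steepest descent curves in $\mathbb R^d$ were treated by Manselli and Pucci [17], the proximal point algorithm by Daniilidis, David, Durand-Cartagena and Lemenant [10], and the proximal gradient method by Böhm and Daniilidis [3]. These arguments rest on nested convex sublevel sets, which a general fixed point problem does not provide. Moreover, inertia can be harmful: Ryu [19] showed that the critical Nesterov flow of a convex function may have infinite length.

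For a nonexpansive mapping $S$, consider the inertial scheme
$$x_{n+1}=x_n+\frac{n}{n+\alpha}(Sx_n-Sx_{n-1})+\frac{\kappa}{n+\alpha}(Sx_n-x_n),\qquad n\ge1 .\tag{4}$$
For $\kappa=\alpha/2$ and $\alpha>2$, this is the fast Krasnoselskii–Mann method of Boţ and Nguyen [7]. The range $1<\kappa<\alpha-1$ was studied in [5], and a related method for Lipschitz monotone equations in [6]. These papers obtain weak convergence, $o(1/n)$ rates and weighted square summability. Such estimates allow steps of size $1/(n\log n)$, so they do not give finite length.

We prove that, for $1<\kappa<\alpha-1$, every nonexpansive $S:\mathbb R^d\to\mathbb R^d$ and every $p\in F(S)$, the scheme (4) satisfies
$$\sum_{n\ge1}\big(\|x_{n+1}-x_n\|+\|x_n-Sx_n\|\big)\le M(d,\alpha,\kappa)\big(\|x_0-p\|+\|x_1-p\|\big).$$
A two-step version has finite length for the common solution problem whenever $T$ is a Lipschitz pseudocontraction of $\mathbb R^d$ and $\Theta\neq\emptyset$. Both sums remain finite in Hilbert spaces under the Fredholm-type condition (F) of Section 2.

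In this setting strong inertia produces finite length. Section 5 shows that, already in the plane, finite length fails for (1) with $\sup\theta_n<1$ and for Halpern's iteration. It also shows that, for (4), neither compactness of $S$ nor Lipschitz quasi-nonexpansiveness can replace our assumptions.

The proof uses later iterates as approximate solutions in a Fejér-type inequality. Monotonicity and the fast decay of the residual make the resulting error quadratic and localized in logarithmic time. This lets us extract self-contracted subsequences of an averaged orbit that control the whole length.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, and use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{5}$$
Standard facts on monotone and nonexpansive mappings can be found in [2].

**DEFINITION 2.1.** A finite or infinite sequence $\{q_j\}$ is *self-contracted* if $\|q_j-q_l\|\le\|q_i-q_l\|$ whenever $i\le j\le l$.

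**LEMMA 2.2** ([10, Theorem 3.3]; see also [3, Section 2]). *For each $d$ there is a constant $c_d$ such that every bounded self-contracted sequence in $\mathbb R^d$ has length at most $c_d$ times its diameter.*

**DEFINITION 2.3.** A mapping $V:H\to H$ satisfies *condition (F)* if, for every bounded set $B$, there are a bounded linear operator $R:H\to H$ of finite rank and numbers $M,q>0$ such that
$$\|x-y\|\le\|R(x-y)\|+M(\|Vx\|+\|Vy\|)^q,\qquad x,y\in B.\tag{6}$$

Thus $V$ may be arbitrarily degenerate in finitely many directions.

**LEMMA 2.4.** *Let $T$ be an $L$-Lipschitzian pseudocontraction with $F(T)\neq\emptyset$. Then $I-T$ satisfies (F) in each of the following cases:*

1) *$\dim H<\infty$;*

2) *$\|Tx-Ty\|\le k\|x-y\|+\|K(x-y)\|$ for all $x,y$, where $0\le k<1$ and $K$ is a compact linear operator into a Hilbert space;*

3) *$T$ is of class $C^1$ and maps bounded sets to relatively compact sets.*

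*Proof.* In case 1), take $R=I$.

In case 2), choose a finite-rank orthogonal projection $Q$ with $\|K(I-Q)\|\le(1-k)/2$. Then
$$\tfrac{1-k}2\|x-y\|\le\|K\|\,\|Q(x-y)\|+\|x-Tx\|+\|y-Ty\|.$$

In case 3), we may assume that $B$ is a closed ball meeting $F(T)$. The set $Z=B\cap F(T)$ is compact and convex, and $\{T'(p):p\in Z\}$ is a norm-compact set of compact operators. Hence there are a finite-rank orthogonal projection $Q$ and an open convex neighbourhood $U$ of $Z$ on which $\|T'(x)(I-Q)\|\le1/2$. For $x,y\in U$ we get $\|Tx-Ty\|\le\frac12\|x-y\|+L\|Q(x-y)\|$, and (6) follows as in case 2). Since $T$ is compact, $\|x-Tx\|$ is bounded away from $0$ on $B\setminus U$. Enlarging $M$ therefore covers the remaining pairs. $\square$

## 3. Main results

We begin with two geometric lemmas.

**LEMMA 3.1.** *Let $A\ge1$ and $\rho\in(0,1)$. Let $\{p_j\}_{j\ge0}\subset\mathbb R^d$ have diameter at most $D$, and let $0\le a_j\le D$ with $a_{j+1}\le Aa_j$. Suppose that, for all $i\le j\le l$,*
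$$\|p_j-p_l\|^2+\frac1A\sum_{k=i}^ja_k^2\le\|p_i-p_l\|^2+Aa_i^2+A\rho^{l-j}a_l^2.\tag{7}$$
*Then $\sum_ja_j\le MD$, where $M$ depends only on $d$, $A$ and $\rho$.*

*Proof.* Put $\tau=1-1/(4A^2)$ and fix $\mu>1$ with $\mu^2\max\{\rho,\tau\}<1$. Call $j$ a *peak* if $a_j>0$ and $a_l\le\mu^{|l-j|}a_j$ for all $l$. If $a_k>0$, then an index $j$ maximizing $\mu^{-|j-k|}a_j$ exists, is a peak, and satisfies $a_k\le\mu^{-|j-k|}a_j$. Therefore
$$\sum_ka_k\le\frac{\mu+1}{\mu-1}\sum_{j\text{ peak}}a_j .$$

Choose positive integers $K,K'$ with
$$(K+1)(\mu^2\tau)^K<1,\qquad(\mu^2\rho)^{K'}A^{2K}\le\frac1{4A^2}.$$
For each peak $j\ge K$ there is $j^*\in[j-K,j]$ such that
$$Aa_{j^*}^2\le\frac1{4A}\sum_{k=j^*}^ja_k^2.\tag{8}$$
Otherwise the sums $\Sigma_i=\sum_{k=i}^ja_k^2$ would satisfy $\Sigma_{i+1}\le\tau\Sigma_i$ for $j-K\le i<j$, and then
$$a_j^2\le\tau^K\Sigma_{j-K}\le\tau^K(K+1)\mu^{2K}a_j^2<a_j^2.$$
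Since $j$ is a peak and $a_j\le A^Ka_{j^*}$, we also have
$$A\rho^{l-j^*}a_l^2\le A(\mu^2\rho)^{l-j}a_j^2\le\frac{a_{j^*}^2}{4A},\qquad l\ge j+K'.\tag{9}$$

Divide the peaks $j\ge K$ into residue classes modulo $K+K'$. Let $i<j<l$ be peaks in the same class, so that $j^*\ge i+K'$ and $l^*\ge j+K'$. Apply (7) to $i^*,j^*,l^*$. By (8) and (9), each of its two error terms is at most $\frac1{4A}\sum_{k=i^*}^{j^*}a_k^2$. Hence
$$\|p_{j^*}-p_{l^*}\|^2+\frac{a_i^2}{2A}\le\|p_{i^*}-p_{l^*}\|^2 .$$
So the points $p_{j^*}$ of one class form a self-contracted sequence. Taking $i,j,l$ consecutive in the class also gives
$$a_i\le\sqrt{2A}\,\big(\|p_{i^*}-p_{j^*}\|+\|p_{j^*}-p_{l^*}\|\big).$$
By Lemma 2.2, the sum of the $a_i$ over the class is at most $2\sqrt{2A}\,c_dD+2D$. The term $2D$ covers the last two members of a finite class. The peaks below $K$ contribute at most $KD$. $\square$

**LEMMA 3.2.** *Let $\{p_j\}_{j\ge0}\subset H$ be bounded, and let $D_j$ be the closed convex hull of $\{p_k:k\ge j\}$. Suppose that $R:H\to H$ is a bounded linear operator of rank $d$, that $\tau\in(0,1)$, and that*
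$$\|x-y\|\le\|R(x-y)\|+M\tau^j,\qquad x,y\in D_j,\ j\ge0 .$$
*Then there are points $\hat p_j\in\mathbb R^d$ and a constant $M'$ such that*
$$\big|\,\|\hat p_j-\hat p_k\|-\|p_j-p_k\|\,\big|\le M'\tau^j,\qquad j\le k.$$

*Proof.* The set $W_j=D_j-D_j$ is bounded, convex and symmetric. Let $e\le d$ be the dimension of the span of $R(W_j)$. Choose $w_1,\dots,w_e\in W_j$ so that the volume spanned by $Rw_1,\dots,Rw_e$ is at least half of its supremum. By Cramer's rule, each $w\in W_j$ satisfies $Rw=\sum c_iRw_i$ with $|c_i|\le2$. The vector $(w-\sum c_iw_i)/(1+2d)$ lies in $W_j\cap\ker R$, so its norm is at most $M\tau^j$. Thus there is a $d$-dimensional subspace $E_j$ whose orthogonal projection $Q_j$ satisfies
$$\|w-Q_jw\|\le\varepsilon_j:=(1+2d)M\tau^j,\qquad w\in W_j .$$

Write $Q_j|_{E_{j+1}}=U_jG_j$ in polar form, with $U_j:E_{j+1}\to E_j$ an isometry and $0\le G_j\le I$. As $(I-G_j)^2\le I-G_j^2$, we have $\|U_jv-Q_jv\|\le\|v-Q_jv\|$ for $v\in E_{j+1}$. Taking $v=Q_{j+1}w$ with $w\in W_{j+1}\subset W_j$ gives $\|U_jQ_{j+1}w-Q_jw\|\le3\varepsilon_j$. Hence the linear maps $L_j=U_0\cdots U_{j-1}Q_j:H\to E_0$ satisfy
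$$\big|\,\|L_jw\|-\|w\|\,\big|\le\varepsilon_j\ \text{ on }W_j,\qquad\|L_{j+1}w-L_jw\|\le3\varepsilon_j\ \text{ on }W_{j+1}.$$

Let $\bar p$ be a weak cluster point of $\{p_j\}$. It belongs to every $D_j$. Put $\hat p_j=L_j(p_j-\bar p)\in E_0\cong\mathbb R^d$. For $j\le k$,
$$\|\hat p_j-\hat p_k-L_j(p_j-p_k)\|=\|(L_j-L_k)(p_k-\bar p)\|\le3\sum_{i\ge j}\varepsilon_i,$$
and the assertion follows. $\square$

We write the algorithm as a Halpern iteration whose anchor $u_n$ moves. Its inertial form is derived in Remark 3.5.

**THEOREM 3.3.** *Let $V:H\to H$ have a zero and satisfy (F). Let $\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy*

(i) *$\beta_n\to0$, $\liminf n\beta_n>1$ and $|\beta_{n+1}-\beta_n|=O(n^{-2})$;*

(ii) *$0<\liminf n\gamma_n\le\limsup n\gamma_n<\infty$.*

*For arbitrary $x_1,u_1\in H$, let*
$$\begin{cases}u_{n+1}=(1-\gamma_n)u_n+\gamma_nx_n,\\ x_{n+1}=\beta_nu_{n+1}+(1-\beta_n)(x_n-Vy_n),\qquad n\ge1,\end{cases}\tag{10}$$
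*in one of the following two settings:*

(N) *$I-V$ is nonexpansive, and $y_n=x_n$;*

(P) *$V$ is monotone and $\ell$-Lipschitzian with $\ell<1$, and $y_n=\beta_nu_{n+1}+(1-\beta_n)(x_n-Vx_n)$.*

*Then*
$$\Lambda:=\sum_{n\ge1}\big(\|x_{n+1}-x_n\|+\|Vx_n\|\big)<\infty,$$
*and $\{x_n\}$ converges strongly to a zero of $V$. If $\dim H=d<\infty$, then (F) is automatic, and $\Lambda\le M(\|x_1-p\|+\|u_1-p\|)$ for every zero $p$ of $V$. Here $M$ depends only on $d$, $\{\beta_n\}$, $\{\gamma_n\}$ and, in setting (P), on $\ell$.*

*Proof.* In both settings $V$ is monotone and $2$-Lipschitzian. By (i), $\beta_n=O(1/n)$ and $\inf(1-\beta_n)>0$. Fix a zero $p$ and put $\Delta=\|x_1-p\|+\|u_1-p\|$.

In Steps 1–3, all constants and threshold indices depend only on $\{\beta_n\}$, $\{\gamma_n\}$ and $\ell$, and $M$ may change from line to line. Each iteration multiplies $\|x_n-p\|+\|u_n-p\|$ by at most an absolute constant. So any fixed number of initial steps contributes at most $M\Delta$ to the quantities below.

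**Step 1: The distance to the anchor controls the velocity.** Put $r_n=x_n-u_n$, so that $x_n-u_{n+1}=(1-\gamma_n)r_n$. Define
$$g_n=(1-\beta_n)Vx_n+\beta_n(1-\gamma_n)r_n,\qquad g_n^+=(1-\beta_n)Vx_{n+1}+\beta_nr_{n+1}.$$
We claim that
$$\|y_n-x_n\|\le\|g_n\|,\quad\|x_{n+1}-x_n\|\le2\|g_n\|,\quad\|g_n^+\|\le\Big(1-\beta_n+\frac M{n^2}\Big)\|g_n\|.\tag{11}$$

In setting (N), let $S=I-V$. Then $x_{n+1}=x_n-g_n$ and $g_n^+=(1-\beta_n)(Sx_n-Sx_{n+1})$, which gives (11).

In setting (P), we adapt the argument for the decrease of the extragradient residual [8, 13]. The mapping $Gx=(1-\beta_n)Vx+\beta_n(1-\gamma_n)r_n$ is monotone and $\ell$-Lipschitzian, and
$$g_n=Gx_n,\qquad y_n=x_n-Gx_n,\qquad x_{n+1}=x_n-Gy_n .$$
The first two estimates of (11) follow. Let $e=\|Gy_n-Gx_n\|$. Then $\|Gx_{n+1}-Gy_n\|\le\ell e$ and $\langle Gx_n-Gx_{n+1},Gy_n\rangle\ge0$, so
$$\|Gx_{n+1}\|^2-\|g_n\|^2=\|Gx_{n+1}-Gy_n\|^2-e^2-2\langle Gx_n-Gx_{n+1},Gy_n\rangle\le-(1-\ell^2)e^2 .$$
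Since $g_n^+=(1-\beta_n)Gx_{n+1}+\beta_n(Gx_{n+1}-Gy_n)$, the Cauchy–Schwarz inequality gives
$$\|g_n^+\|\le(1-\beta_n)\|Gx_{n+1}\|+\beta_ne\le\Big((1-\beta_n)^2+\frac{\beta_n^2}{1-\ell^2}\Big)^{1/2}\|g_n\| .$$
This proves (11).

From (11) and the definition of $g_n$,
$$\|r_{n+1}\|\le\|r_n\|+2\|g_n\|,\qquad\|Vx_n\|+\|Vy_n\|+\|Vx_{n+1}\|\le M\Big(\|g_n\|+\frac{\|r_n\|}n\Big).\tag{12}$$
Moreover,
$$g_{n+1}-g_n^+=(\beta_n-\beta_{n+1})Vx_{n+1}+\big(\beta_{n+1}(1-\gamma_{n+1})-\beta_n\big)r_{n+1},$$
and both coefficients are $O(n^{-2})$. Hence
$$\|g_{n+1}\|\le\Big(1-\beta_n+\frac M{n^2}\Big)\|g_n\|+\frac M{n^2}\|r_n\| .$$

Fix $\delta\in(0,\frac12)$ with $\liminf n\beta_n>1+2\delta$ and $\liminf n\gamma_n>6\delta$. There is $N\ge2$ such that, for $n\ge N$, we have $\gamma_n\ge6\delta/n$ and
$$(n+1)\|g_{n+1}\|\le\Big(1-\frac{2\delta}n\Big)n\|g_n\|+\frac Mn\|r_n\| .$$
By (12), the numbers $\omega_n=n\|g_n\|+\frac\delta2\|r_n\|$ then satisfy $\omega_{n+1}\le(1-\frac\delta n)\omega_n+\frac{M_1}n\|r_n\|$ for some constant $M_1$. Define
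$$\sigma_N=\omega_N,\qquad\sigma_{n+1}=\Big(1-\frac\delta n\Big)\sigma_n+\frac{M_1}n\|r_n\| .$$
Then $\sigma_n\ge\omega_n$. For $n\ge N$ we obtain
$$\|r_n\|+n\big(\|x_{n+1}-x_n\|+\|y_n-x_n\|+\|Vx_n\|+\|Vy_n\|\big)\le M\sigma_n,\tag{13}$$
$$\Big(1-\frac\delta n\Big)\sigma_n\le\sigma_{n+1}\le\Big(1+\frac Mn\Big)\sigma_n,\tag{14}$$
and, by convexity of the square,
$$\sigma_{n+1}^2\le\Big(1-\frac\delta n\Big)\sigma_n^2+\frac{M_1^2}{\delta n}\|r_n\|^2 .\tag{15}$$

**Step 2: A Fejér-type inequality with an arbitrary reference point.** Put $t_k=(1-\gamma_k)(1-\beta_k)$ and
$$\pi_n=\sum_{k\ge n}\gamma_k\prod_{j=n}^{k-1}t_j .$$
By (i) and (ii), there is $\bar\pi<1$ with $\gamma_k\le\bar\pi(1-t_k)$ for all $k$. Telescoping gives $0\le\pi_n\le\bar\pi$. With $\pi_n'=(1-\beta_n)\pi_{n+1}$ we have $\pi_n=\gamma_n+(1-\gamma_n)\pi_n'$.

Let $z_n=\pi_nx_n+(1-\pi_n)u_n$. For $z\in H$, put
$$\Phi_n(z)=\pi_n\|x_n-z\|^2+(1-\pi_n)\|u_n-z\|^2=\|z_n-z\|^2+\pi_n(1-\pi_n)\|r_n\|^2,$$
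$$\Gamma_n(z)=\max\{\langle Vy_n,z-y_n\rangle,0\}.$$
By (13),
$$\|x_n-Vy_n-z\|^2\le\|x_n-z\|^2+2\Gamma_n(z)+M\sigma_n^2/n^2 .$$
Applying (5) to both lines of (10), we get
$$\begin{aligned}\Phi_{n+1}(z)&\le\pi_n'\|x_n-Vy_n-z\|^2+(1-\pi_n')\|u_{n+1}-z\|^2\\&\le\Phi_n(z)-(1-\pi_n)\gamma_n\|r_n\|^2+2\Gamma_n(z)+M\sigma_n^2/n^2 .\end{aligned}$$

Choose $\varepsilon>0$ with $\varepsilon M_1^2/\delta\le6\delta(1-\bar\pi)$, and add $\varepsilon$ times (15). The terms in $\|r_n\|^2$ then have a nonpositive sum. Choose $N_1\ge N$ so that $M/n^2\le\varepsilon\delta/(2n)$ for $n\ge N_1$. Summing, we find for $N_1\le n\le m$ and all $z\in H$ that
$$\|z_m-z\|^2+\varepsilon\sigma_m^2+\frac{\varepsilon\delta}2\sum_{k=n}^{m-1}\frac{\sigma_k^2}k\le\|z_n-z\|^2+M\sigma_n^2+2\sum_{k=n}^{m-1}\Gamma_k(z).\tag{16}$$
Monotonicity gives $\Gamma_k(p)=0$. Together with (13), this shows that
$$\sigma_n+\|x_n-p\|+\|u_n-p\|\le M\Delta,\qquad n\ge N_1.\tag{17}$$

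**Step 3: Later points as reference points.** We use the following observation. Let $\varphi$ be convex and $k\ge N_1$. Suppose that $\varphi(u_k)\le2b_k$ and that, for all $l\ge k$,
$$b_l\ge0,\qquad\varphi(x_l)\le b_l,\qquad b_{l+1}\ge(1-\gamma_l/2)b_l .$$
Then
$$\varphi(z_l)\le2b_l,\qquad l\ge k.\tag{18}$$
Indeed, $\varphi(u_l)\le2b_l$ implies $\varphi(u_{l+1})\le2(1-\gamma_l)b_l+\gamma_lb_l\le2b_{l+1}$, and $z_l$ lies on the segment $[u_l,x_l]$.

Let $N_1\le k\le l$. Since $1-\delta/j\ge(1-1/j)^\delta$, (14) gives $\sigma_j\le2(l/j)^\delta\sigma_l$ for $k\le j\le l$. Summing (13), we obtain $\|x_l-y_k\|\le M(l/k)^\delta\sigma_l$. By monotonicity and (13),
$$\langle Vy_k,x_l-y_k\rangle\le\langle Vx_l,x_l-y_k\rangle\le M\frac{\sigma_l^2}l\Big(\frac lk\Big)^\delta\le M\frac{\sigma_l^2}k\Big(\frac kl\Big)^\delta .$$
Also $\Gamma_k(u_k)\le M\sigma_k^2/k$ by (13).

Fix $k$ and put $b_l=M\sigma_l^2k^{-1}(k/l)^\delta$. By (14),
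$$b_{l+1}\ge(1-\delta/l)^3b_l\ge(1-\gamma_l/2)b_l .$$
So (18), with $\varphi=\Gamma_k$, gives $\Gamma_k(z_l)\le M\sigma_l^2k^{\delta-1}l^{-\delta}$. Taking $z=z_l$ in (16), we conclude that, for $N_1\le n\le m\le l$,
$$\|z_m-z_l\|^2+\varepsilon\sigma_m^2+\frac{\varepsilon\delta}2\sum_{k=n}^{m-1}\frac{\sigma_k^2}k\le\|z_n-z_l\|^2+M\sigma_n^2+M\Big(\frac ml\Big)^\delta\sigma_l^2 .\tag{19}$$

Put $n_j=2^jN_1$, $p_j=z_{n_j}$, $a_j=\sigma_{n_j}$ and $\rho=2^{-\delta}$. By (14), $a_j/M\le\sigma_k\le Ma_j$ for $n_j\le k\le n_{j+1}$. Hence, for a suitable constant $A$, we have $a_{j+1}\le Aa_j$, and (19) gives (7). Furthermore, (13) gives
$$\Lambda\le M\Delta+M\sum_ja_j .\tag{20}$$
If $\dim H=d<\infty$, the stated bound follows from (17), (20) and Lemma 3.1.

**Step 4: Infinite dimension.** Constants may now depend on all the data. Let $B$ be a closed ball centred at $p$ that contains all $x_n$ and $u_n$. Let $B'$ be the concentric ball of twice the radius. Consider the restricted gap function
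$$\varphi(x)=\sup_{y\in B'}\langle Vy,x-y\rangle,$$
which is convex and continuous. By monotonicity, (13) and (17), we have $\varphi(x_l)\le M/l$. Then (18), with $k=N_1$ and $b_l=Ml^{-\delta}$, gives $\varphi(z_l)\le2Ml^{-\delta}$. Therefore $\varphi\le M\rho^j$ on the closed convex hull $D_j$ of $\{p_k:k\ge j\}$.

For $x\in B$, the point $y=x-\frac14Vx$ lies in $B'$ and satisfies $\|Vy-Vx\|\le\frac12\|Vx\|$. Hence $\varphi(x)\ge\frac18\|Vx\|^2$, and so $\|Vx\|\le M\rho^{j/2}$ on $D_j$.

By (F), Lemma 3.2 applies with $\tau=\rho^{q/2}$. It gives a bounded sequence $\{\hat p_j\}$ in a finite-dimensional space. Replacing $\{p_j\}$ by $\{\hat p_j\}$ changes the squared distances in (7) by at most $M\tau^i$. Also $\sum_{k\ge i}\tau^k\le M\tau^i$. Thus $\hat p_j$ and $\hat a_j=(a_j^2+\tau^j)^{1/2}$ satisfy the hypotheses of Lemma 3.1 with a larger $A$. It follows that $\sum a_j<\infty$, and (20) gives $\Lambda<\infty$.

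In every case, $\Lambda<\infty$ implies that $\{x_n\}$ converges strongly and that $Vx_n\to0$. By continuity, the limit is a zero of $V$. $\square$

**THEOREM 3.4.** *Let $f$ be proper, convex and lower semi-continuous, and let $T$ be an $L$-Lipschitzian pseudocontraction. Suppose that $\Theta\ne\emptyset$ and that $I-T$ satisfies (F), as it does in each case of Lemma 2.4. Put*
$$V=\eta\big[(I-T)+(I-\operatorname{Prox}_{\lambda f})\big],\qquad\lambda>0,\quad0<\eta<\frac1{L+2}.$$
*Let $\{x_n\}$ be generated by (10) in setting (P), under conditions (i) and (ii). Then $\{x_n\}$ has finite length, $\sum\|Vx_n\|<\infty$, and $\{x_n\}$ converges strongly to a point of $\Theta$. If $H=\mathbb R^d$ and $u_1=x_1$, both sums are at most $M\operatorname{dist}(x_1,\Theta)$, where $M$ depends only on $d$, $\{\beta_n\}$, $\{\gamma_n\}$ and $\eta(L+2)$.*

*Proof.* Write $J=\operatorname{Prox}_{\lambda f}$. Since $I-J$ is firmly nonexpansive, $V$ is monotone and $\eta(L+2)$-Lipschitzian, and
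$$\eta\|x-Jx\|^2\le\langle Vx,x-p\rangle,\qquad p\in\Theta .$$
Hence $\|x-Jx\|+\|x-Tx\|\le M_B\|Vx\|^{1/2}$ on each bounded set $B$. So the zero set of $V$ is $\Theta$, and $V$ inherits (F) from $I-T$. Now apply Theorem 3.3. $\square$

**REMARK 3.5.** (i) Let $1<\kappa<\alpha-1$. Conditions (i) and (ii) of Theorem 3.3 hold for
$$\beta_n=\frac{\alpha-\kappa}{n+\alpha},\qquad\gamma_n=\frac{\kappa-1}{n+\kappa-1}.\tag{21}$$
Put $w_n=x_n-Vy_n$. The second line of (10), at index $n-1$, is equivalent to
$$(\alpha-\kappa)(u_n-x_n)=(n+\kappa-1)(x_n-w_{n-1}).\tag{22}$$
Given (22), the first line is equivalent to $(\alpha-\kappa)(u_{n+1}-x_n)=n(x_n-w_{n-1})$. Eliminating $u_{n+1}$, we obtain for $n\ge2$
$$x_{n+1}=x_n+\theta_n(x_n-x_{n-1})-\theta_n(Vy_n-Vy_{n-1})-\frac\kappa{n+\alpha}Vy_n,\qquad\theta_n=\frac n{n+\alpha}.$$
Thus (10) is an inertial algorithm with $\theta_n\to1$, and Theorem 3.4 proves (3) for it.

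(ii) The link between anchors and inertia is known [5, 20]. Extragradient methods with a fixed or moving anchor appear in [22] and [1]. Our contribution is the finiteness of $\Lambda$.

(iii) Compared with Theorem 1.1, we remove hypothesis (3). In exchange, we assume more about $T$ and do not identify the limit as $P_\Theta u$. Section 5 examines these restrictions.

**COROLLARY 3.6.** *Let $\alpha>0$ and $\kappa\ge1$.*

1) *Suppose that $1<\kappa<\alpha-1$. Let $S$ be nonexpansive, with $F(S)\ne\emptyset$ and $I-S$ satisfying (F). Then every sequence (4) converges strongly to a fixed point of $S$, and*
$$\sum_{n\ge1}\big(\|x_{n+1}-x_n\|+\|x_n-Sx_n\|\big)<\infty .$$
*In $\mathbb R^d$, this sum is at most $M(d,\alpha,\kappa)(\|x_0-p\|+\|x_1-p\|)$ for every $p\in F(S)$.*

2) *For all other pairs $(\alpha,\kappa)$, some sequence (4) has infinite length for some nonexpansive $S:\mathbb R^2\to\mathbb R^2$ with a fixed point.*

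*Proof.* 1) Define $u_n$ by (22) for $n\ge1$, with $w_{n-1}=Sx_{n-1}$. The computation in Remark 3.5 turns (4) into (10) in setting (N), with $V=I-S$. Apply Theorem 3.3.

2) Suppose first that $\kappa\ge\alpha-1$. Take $S=-I$ and, on a coordinate axis, $x_0=1$, $x_1=-1$. Then $X_n=(-1)^nx_n$ satisfies
$$(n+\alpha)X_{n+1}=(2\kappa-\alpha)X_n+nX_{n-1}.$$
Since $2\kappa\ge\alpha$, all $X_n$ are positive. The numbers $Y_n=(n+\alpha-1)X_n+nX_{n-1}$ satisfy $Y_{n+1}-Y_n=2(\kappa-\alpha+1)X_n\ge0$. Thus $|x_n-x_{n-1}|=X_n+X_{n-1}\ge Y_1/(n+\alpha)$, which is not summable.

The remaining case is $\kappa=1<\alpha-1$. With $x_0=0$ and $x_1=S(0)/\alpha$, the same elimination shows that (4) is Halpern's iteration with anchor $0$ and $\beta_n=(\alpha-1)/(n+\alpha)$. These weights decrease to $0$ and are not summable, so $x_n\to P_{F(S)}0$ by Wittmann's theorem [21]. Example 5.2(i) below now applies. $\square$

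## 4. Application

### Convexly constrained linear inverse problem

Let $A:\mathbb R^d\to\mathbb R^m$ be linear, let $b\in\mathbb R^m$, and let $f$ be proper, convex and lower semi-continuous on $\mathbb R^d$. Consider
$$\min\{f(x):Ax=b\}.\tag{23}$$
We assume that there is a pair $(x^*,w^*)$ with $Ax^*=b$ and $-A^*w^*\in\partial f(x^*)$. If $f$ is the indicator function of a closed convex set $C$, then (23) is the problem $Ax=b$, $x\in C$. In that case the assumption only requires consistency, since we may take $w^*=0$.

For $\tau>0$ with $\tau\|A\|<1$, the primal-dual step of Chambolle and Pock [9] is $S(x,w)=(\bar x,\bar w)$, where
$$\bar x=\operatorname{Prox}_{\tau f}(x-\tau A^*w),\qquad\bar w=w+\tau\big(A(2\bar x-x)-b\big).$$

**COROLLARY 4.1.** *Under these assumptions, let $\{\zeta_n\}$ be generated by (4) for this $S$, with $1<\kappa<\alpha-1$. Write $S\zeta_n=(\bar x_n,\bar w_n)$. Then $\{\bar x_n\}$ has finite length, converges to a solution of (23), and*
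$$\sum_n\big(\|A\bar x_n-b\|+|f(\bar x_n)-f(x^*)|\big)<\infty .$$

*Proof.* The operator $G(x,w)=(x/\tau-A^*w,\ w/\tau-Ax)$ is symmetric and positive definite. As observed in [14], $G(\zeta-S\zeta)\in\mathcal A(S\zeta)$, where $\mathcal A(x,w)=(\partial f(x)+A^*w)\times\{b-Ax\}$ is monotone. Hence $S$ is nonexpansive for the inner product $\langle G\cdot,\cdot\rangle$, and its fixed points are the zeros of $\mathcal A$.

By Corollary 3.6, $\{S\zeta_n\}$ has finite length and converges to such a zero. Moreover, the vectors $G(\zeta_n-S\zeta_n)=(\xi_n,b-A\bar x_n)$ have summable norms. Since $\xi_n-A^*\bar w_n\in\partial f(\bar x_n)$,
$$\langle w^*,b-A\bar x_n\rangle\le f(\bar x_n)-f(x^*)\le\langle\xi_n,\bar x_n-x^*\rangle+\langle\bar w_n,b-A\bar x_n\rangle .$$
Both bounds are absolutely summable. $\square$

The projected Landweber method does not have a summable misfit in general. Let $C$ be the unit disc, $A(s,t)=t$ and $b=1$. With step size $1$ and $x_1=(1,0)$, its iterates are $x_n=(n^{-1/2},(1-1/n)^{1/2})$. Hence $|Ax_n-b|\ge1/(2n)$.

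## 5. Examples

We identify $\mathbb R^2$ with $\mathbb C$ where convenient.

**EXAMPLE 5.1** (Inertia bounded away from 1). *For each $\theta\in[0,1)$ there is a firmly nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $F(T)=\{0\}$ and the following property. Every sequence (1) with $x_0=x_1\ne0$, $\theta_n\in[0,\theta]$ and $\alpha_n\in[0,1]$ that converges to $0$ has infinite length.*

*Proof.* Put $s_1=1$. Given $s_j$, choose $\nu_j\in\mathbb C$ and then $s_{j+1}>0$ with
$$|1-\nu_j|<1,\qquad\operatorname{Re}\nu_j\le\frac{s_j}j|\nu_j|,\qquad8s_{j+1}\le(1-|1-\nu_j|)s_j .$$
Set $S(0)=0$, and $Sx=(1-\nu_j)x$ on the annulus $\Omega_j=\{s_j\le|x|\le4s_j\}$. If $x\in\Omega_j$, and $y$ is $0$ or lies in a later annulus, then
$$|Sx-Sy|\le|1-\nu_j||x|+|y|\le|x|-|y|\le|x-y| .$$
So $S$ is nonexpansive, and Kirszbraun's theorem extends it nonexpansively to $\mathbb C$. Its fixed point set is convex, contains $0$ and misses every $\Omega_j$. It therefore equals $\{0\}$. Put $\omega=(1-\theta)/10$ and $T=(1-\omega^2)I+\omega^2S$.

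Let $v_n=x_n-x_{n-1}$. If $|v_n|\le\omega|x_n|$, then
$$|v_{n+1}|\le(\theta\omega+4\omega^2)|x_n|\le\omega(1-\omega)|x_n| .$$
By induction, $|x_{n+1}|\ge(1-\omega)|x_n|$ and $|v_n|\le\omega|x_n|$ for all $n\ge1$.

Suppose that $x_n\to0$ with finite length $\Lambda$. For large $j$, let $m$ be the last index with $|x_m|\ge3s_j$. Let $m'$ be the first later index with $|x_{m'}|<2s_j$. For $m\le n<m'$ we have $2s_j\le|x_n|\le\frac{10}3s_j$, so $y_n\in\Omega_j$. Consequently
$$|y_n|-|x_{n+1}|\le\alpha_n\omega^2\operatorname{Re}\nu_j\,|y_n|\le\frac{s_j}j|x_{n+1}-y_n| .$$
Put $d_n=\max\{|x_{n-1}|-|x_n|,0\}$. Since $|y_n|\ge|x_n|-\theta d_n$, we get
$$d_{n+1}\le\theta d_n+\frac{s_j}j\big(|v_n|+|v_{n+1}|\big).$$
Summing over $m\le n<m'$ gives
$$10\omega s_j\le(1-\theta)\sum_{n=m+1}^{m'}d_n\le d_m+\frac{2\Lambda s_j}j\le4\omega s_j+\frac{2\Lambda s_j}j .$$
This is false for large $j$. $\square$

By a *continuous method* we mean a rule that assigns a sequence $\{x_n(S)\}$ to each proximal operator $S$ with $F(S)\ne\emptyset$, such that each $x_n(S)$ is continuous under uniform convergence of $S$. Schemes built from evaluations of $S$ and linear combinations with prescribed coefficients are continuous methods.

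Part (i) below follows the idea of Torralba's Tikhonov path of infinite length (see [4]). Part (ii) follows the cube argument of Friedman and Linial [12].

**EXAMPLE 5.2** (A fixed anchor; mere compactness). *Consider a continuous method.*

(i) *Let $H=\mathbb R^2$ and $u\in H$. If $x_n(S)\to P_{F(S)}u$ for every $S$, then some $\{x_n(S)\}$ has infinite length.*

(ii) *Let $H=\ell^2$. If every $\{x_n(S)\}$ converges weakly to a point of $F(S)$, then $\{x_n(S)\}$ has infinite length for some $S$ with relatively compact range.*

*Proof.* For nonempty compact convex sets $C_0\supset C_1\supset\cdots$ and numbers $\varepsilon_i\in(0,2^{-i})$, put
$$S_j=P_{C_0}+\sum_{i=1}^j\varepsilon_i(P_{C_i}-P_{C_0}),\qquad0\le j\le\infty .$$
Each $S_j$ is a nonexpansive gradient of a convex function, and hence a proximal operator [18]. Its range lies in $C_0$. We have $F(S_j)=C_j$ for finite $j$, and $F(S_\infty)=\bigcap_jC_j\ne\emptyset$.

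Once $S_j$ is fixed, we choose an index $n_j$, larger than those chosen before, and put $\xi_j=x_{n_j}(S_j)$. By continuity, we can then require the later $\varepsilon_i$ to be so small that $\|x_{n_j}(S_\infty)-\xi_j\|\le2^{-j}$, whatever the later sets are. It therefore suffices to arrange that $\sum\|\xi_{j+1}-\xi_j\|=\infty$.

(i) Let $h_0=1$, $h_{j+1}=h_j+2/(j+1)^2$ and $c_j=(h_j,(-1)^j/(j+1))$. Let $C_j$ be the closed convex hull of $\{u+c_k:k\ge j\}$. Since $\langle c_k-c_j,c_j\rangle\ge0$ for $k\ge j$, we have $P_{C_j}u=u+c_j$. Choose $n_j$ with $\|\xi_j-u-c_j\|\le2^{-j}$. The claim follows from $\sum\|c_{j+1}-c_j\|=\infty$.

(ii) Let $C_0=\{x:|x(k)|\le1/k\text{ for all }k\ge1\}$. Let $C_j=\{x\in C_{j-1}:x(j)=e_j\}$, where $e_j=\pm1/j$ is chosen so that $|e_j-\xi_{j-1}(j)|\ge1/j$. Choose $n_j$ with $|\xi_j(j)-e_j|\le1/(2j)$. Then $\|\xi_j-\xi_{j-1}\|\ge1/(2j)$. $\square$

**EXAMPLE 5.3** (Quasi-nonexpansive mappings). *Let $1<\kappa<\alpha-1$. There is a Lipschitzian quasi-nonexpansive $S:\mathbb R^2\to\mathbb R^2$ with $F(S)=\{0\}$ for which some sequence (4) has infinite length.*

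*Proof.* Use the parameters (21), and put $\beta_n'=\beta_n/(1-\beta_n)$, which is comparable to $\gamma_n$. Let $s_1\ge8$, $s_{n+1}=s_n+\gamma_n$, and
$$e_n=\mathrm i\,s_n^{-2/3}-\frac1{3s_n},\qquad u_1=1,\quad u_{n+1}=(1+\gamma_ne_n)u_n,\quad x_n=(1+e_n)u_n .$$
Then $u_{n+1}=(1-\gamma_n)u_n+\gamma_nx_n$ and $x_{n+1}=\beta_nu_{n+1}+(1-\beta_n)\mu_nx_n$, where
$$\mu_n=\frac{(1+\gamma_ne_n)\big(1+(1+\beta_n')e_{n+1}\big)}{1+e_n}.$$
We have $|e_n|^2=O(s_n^{-4/3})$ and $e_{n+1}-e_n=O(\gamma_ns_n^{-5/3})$. Hence, with constants independent of $s_1$,
$$\frac{x_{n+1}}{x_n}=1+\gamma_ne_n+O(\gamma_ns_n^{-4/3}),\qquad\mu_n=1+(\gamma_n+\beta_n')e_n+O(\gamma_ns_n^{-4/3}).$$
In particular, $|x_{n+1}|/|x_n|=1-\gamma_n/(3s_n)+O(\gamma_ns_n^{-4/3})$. Fix $s_1$ so large that $0<|\mu_n|<1$ and $|x_{n+1}|\le(1-\gamma_n/(4s_n))|x_n|$ for all $n$.

Since $\sum\gamma_ns_n^{-4/3}<\infty$, the modulus $|x_n|$ is comparable to $s_n^{-1/3}$. So $|x_{n+1}-x_n|$ is comparable to $\gamma_n/s_n$, and hence to $1/(n\log n)$, for large $n$. The length is infinite.

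Let $\mu:(0,\infty)\to\mathbb C$ be piecewise affine, with $\mu(|x_n|)=\mu_n$ and $\mu(r)=\mu_1$ for $r\ge|x_1|$. Then $|\mu|<1$. Also $r|\mu'(r)|$ is bounded, because
$$\mu_{n+1}-\mu_n=O(n^{-2}+\gamma_ns_n^{-4/3})=O(\gamma_n/s_n).$$
Therefore $Sx=\mu(|x|)x$, with $S(0)=0$, is Lipschitzian and quasi-nonexpansive, and $F(S)=\{0\}$. It is surjective, since it commutes with rotations and $r|\mu(r)|$ takes every positive value. We can thus choose $x_0$ so that (22) holds for $n=1$ with $w_0=Sx_0$. Then $\{x_n\}$ satisfies (4). $\square$

**REMARK 5.4.** (i) Take $H=\mathbb R^2$, $T=I$ and constant $\lambda_n$ in (2). Prescribe the starting points and the other parameters as in Theorem 1.1, with $\inf\theta_n>0$. Then (3) fails for some $f$ that has a minimizer. Otherwise Theorem 1.1 would give a continuous method that always converges to $P_\Theta u$ with finite length, contrary to Example 5.2(i).

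(ii) The scheme (4) converges weakly for $1<\kappa<\alpha-1$ [5]. Hence Example 5.2(ii) shows that condition (F) in Corollary 3.6 cannot be replaced by compactness of $S$ alone.
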